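# Characterizing the topological invariants of geodesic and locally $k$-connected spaces that admit confidence regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which topological invariants of a filtered space admit confidence regions that are valid, and shrink, uniformly over $(a,b)$-standard sampling models. Spaces and filters are semialgebraic, and the invariant may take values in any metric space. For compact geodesic spaces with uniformly bounded real $1$-Lipschitz filters, such regions exist on every class if and only if the invariant is a function of the Reeb graph that is uniformly continuous, on each class, for the interleaving distance. Polynomial rates correspond to Hölder continuity. For each finite $k\ge0$, we then consider vector-valued filters and classes defined by a modulus of continuity and of local $k$-connectedness. Regions exist on all these classes if and only if the invariant preserves Cauchy sequences for an interleaving distance between $k$-truncated homotopy cosheaves. The Reeb cosheaf is the case $k=0$.

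## 1. Introduction

The Reeb graph of a function keeps one point for each component of each level set. It is the object that Mapper estimates, and its statistical analysis began with [CMO18]. Pegoraro, Conforti and Carrière [PCC26] recently built confidence regions for it in the interleaving distance $d_I$ of [dSMP16]. Their intrinsic result needs no bound on curvature, reach or convexity radius. Geodesic distances, a modulus of continuity for the filter and a lower bound on the mass of balls are enough.

Their reason for preferring $d_I$ to the bottleneck distance is that it separates more objects. This raises the question of how far such refinements can go: *what is the finest topological statement about a filtered space that a sample can support?* A stability theorem gives a sufficient condition for one invariant. We give necessary and sufficient conditions for all invariants at once.

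**Contributions.** An invariant assigns a point of a metric space to each compact semialgebraic filtered space, and is unchanged by filter-preserving semialgebraic homeomorphisms. We call it *certifiable* on a class of models if it has confidence regions whose coverage holds throughout the class and whose radius tends to zero uniformly. All classes below consist of $(a,b)$-standard models with uniformly bounded filters.

The main contributions are the following.

- For geodesic spaces with real $1$-Lipschitz filters, we bound the optimal confidence radius of an arbitrary invariant from above and, on a larger class, from below by its modulus of continuity for $d_I$ (Theorem 5.1). An invariant is certifiable on every class exactly when it is a function of the Reeb graph that is uniformly $d_I$-continuous on each class. In this setting the Reeb graph is therefore the finest certifiable invariant, and $d_I$ is the finest certifiable distance up to uniform equivalence on each class.

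- For $\mathbb R^p$-valued filters and finite $k$, we use an interleaving distance $d_I^k$ that compares the homotopy $k$-types of preimages. An invariant is certifiable for every modulus of continuity and of local $k$-connectedness exactly when it sends $d_I^k$-Cauchy sequences to Cauchy sequences (Theorem 6.1). The answer is unchanged if one considers only Euclidean point clouds filtered by coordinates.

- We obtain confidence regions for $d_I^k$ itself. Their radius is $O((\log n/n)^{1/b})$ when the moduli are linear near zero (Corollary 4.1). For $k\ge1$ this is an existence statement, and we do not give an efficient algorithm.

**Related work.** Sufficient conditions are well developed. Reeb graphs and Reeb spaces are approximated from samples in [CMO18, Cur+23, BBS25, PCC26]. Persistent homology and persistent homotopy types of functions are recovered in [CGOS11, ALLO24, OW26] under bounds on convexity radius, curvature or reach. Our upper bounds use the classical skeleton-by-skeleton extension argument, as in [Pet90]. The new content is in the converses.

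The universality theorems of [BLM21, BL17] also single out a finest distance. They fix in advance which spaces are identified, and they concern perturbations of the filter. Here the identification is itself forced by sampling. As a tool, we extend to $d_I^k$ the construction of spans from interleavings due to Bauer, Bjerkevik and Fluhr [BBF21], without their sharp constant. Our construction follows Whitehead's cell exchanges [Whi50], with size control in the spirit of [Qui79].

Three other ideas are borrowed. Two-point lower bounds and their expression through a modulus of continuity go back to Le Cam and to Donoho and Liu [DL91]. Shrinking the fibres of a map to obtain Gromov–Hausdorff convergence appears in [FO95]. The tower in Section 6 is modelled on the inverse limits of Menger manifold theory [Bes88].

**Outline.** Section 2 fixes the setting. Section 3 turns interleavings into spans. Section 4 proves the upper bounds and a two-point lemma. Section 5 treats geodesic spaces and does not use Section 3. Section 6 treats locally $k$-connected spaces.

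## 2. Background

### 2.1 Filtered spaces and invariants

A *tame space* is a non-empty compact semialgebraic set, and a *tame map* is a continuous semialgebraic map. We use the following facts [vdD98, Shi97]. Tame spaces have tame triangulations of arbitrarily small mesh and are semialgebraic neighbourhood retracts. A real-valued tame function is linear on the simplices of some tame triangulation. Attaching one tame space to another, by a tame map defined on a tame subset, gives a tame space.

Throughout, $k\ge0$ is an integer, and $k$-connected spaces are non-empty. We need this case of Smale's theorem.

**Theorem 2.1** ([Sma57]). *Let $q\colon W\to X$ be a tame map with $k$-connected fibres, and let $U\subseteq X$ be open. Then $q^{-1}(U)\to U$ induces bijections on $\pi_j$ for all $j\le k$ and all base points.*

Fix $p\ge1$. A *filtered space* is a tame space $X$ with a tame map $f\colon X\to\mathbb R^p$. An *invariant* $T$ assigns to each filtered space a point of an extended pseudometric space $(E,d_E)$, and is unchanged by filter-preserving tame homeomorphisms. We write
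$$d_T(X,Y)=d_E\bigl(T(X,f),T(Y,g)\bigr).$$
Summaries that depend on a metric on $X$, such as Vietoris–Rips barcodes, are not invariants in this sense.

### 2.2 Reeb graphs and their higher analogues

For $p=1$, we recall the following from [dSMP16]. The Reeb graph $(R,h)$ of $(X,f)$ represents the cosheaf $I\mapsto\pi_0(f^{-1}(I))$ on open intervals. Morphisms are continuous height-preserving maps. The smoothing $R_t$ is the Reeb graph of $R\times[-t,t]$ with filter $h(x)+s$, and there are compatible canonical morphisms $\zeta\colon R_t\to R_{t'}$ for $t\le t'$. An $\varepsilon$-interleaving of $R$ and $R'$ gives morphisms
$$\Phi_t\colon R_t\to R'_{t+\varepsilon},\qquad \Psi_t\colon R'_t\to R_{t+\varepsilon}\qquad(t\ge0)$$
whose composites are the canonical morphisms.

The homotopy $k$-type of a space is determined by its singular simplices of dimension at most $k+1$. The next definition uses them to interleave the $k$-types of preimages. For $V\subseteq\mathbb R^p$, let $V^\varepsilon$ be the union of the closed $\varepsilon$-balls centred in $V$. Write $f(\sigma)$ for the image of a singular simplex $\sigma$ under $f$.

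**Definition 2.1.** An *$\varepsilon$-morphism* $\varphi$ from $(X,f)$ to $(Y,g)$ sends singular $j$-simplices of $X$ to singular $j$-simplices of $Y$ for $j\le k+1$, commutes with faces and degeneracies, and satisfies $g(\varphi\sigma)\subseteq f(\sigma)^\varepsilon$.

An *$\varepsilon$-interleaving* consists of $\varepsilon$-morphisms $\varphi,\psi$ in opposite directions and of homotopies $H_\sigma$ from $\sigma$ to $\psi\varphi\sigma$, for $\dim\sigma\le k$. These homotopies must be compatible with faces and degeneracies and satisfy $f(H_\sigma)\subseteq f(\sigma)^{2\varepsilon}$. Symmetric homotopies are required in $Y$. The infimum of such $\varepsilon$ is $d_I^k(X,Y)$.

Interleavings compose: to transport a homotopy, apply a morphism to the standard triangulation of each prism. Hence $d_I^k$ is an extended pseudometric.

**Lemma 2.1.** *For $p=1$, $d_I^0$ is the interleaving distance $d_I$ between Reeb graphs.*

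*Proof.* An interleaving as in Definition 2.1 acts on points and paths, so it interleaves the cosheaves.

Conversely, let $(\Phi,\Psi)$ be an $\varepsilon$-interleaving of cosheaves, and let $\eta>0$. Choose $\varphi x$ in the component $\Phi_I[x]$, where $I$ is the open $\eta$-neighbourhood of $f(x)$. Given a path $\sigma$, let $J$ be the open $\eta$-neighbourhood of $f(\sigma)$. By naturality, the images of its endpoints are joined by a path $\varphi\sigma$ in $g^{-1}(J^\varepsilon)$, which we take constant if $\sigma$ is. Define $\psi$ likewise. The interleaving identity on the open $2\eta$-neighbourhood of $f(x)$ provides $H_x$. This is an $(\varepsilon+\eta)$-interleaving. ∎

### 2.3 Models and confidence regions

A *model* is a filtered space with a metric $d$ inducing its topology and a Borel probability measure $P$. The *data* of a tuple $(x_1,\dots,x_n)$ are the distances $d(x_i,x_j)$ and the values $f(x_i)$. A *rule* is any function from data to $E$. Fix $\alpha\in(0,1/4]$.

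**Definition 2.2.** For a class $\mathcal M$ of models, $r_n(T,\mathcal M)$ is the infimum of the $r$ for which some rule $\widehat T$ satisfies
$$d_E\bigl(\widehat T,T(X,f)\bigr)\le r$$
on a Borel set of $P^n$-measure at least $1-\alpha$, for every model in $\mathcal M$. We call $T$ *certifiable* on $\mathcal M$ if $r_n(T,\mathcal M)\to0$.

Regions of other shapes give nothing more. If a region covers $T(X,f)$ and has diameter at most $r$ with probability $1-\alpha$, then choosing one of its points gives such a rule.

Let $0<a\le1$ and $b\ge1$. A model is *$(a,b)$-standard* if every closed ball of radius $r$ has mass at least $\min\{1,ar^b\}$. To save a parameter, we also require $|f|\le1/a$.

A metric space has property $L(\delta,\varepsilon)$ if, for $0\le j\le k$, every map from $\mathbb S^j$ with image of diameter at most $\delta$ extends to $\mathbb D^{j+1}$ with image of diameter at most $\varepsilon$. A *modulus* is a non-decreasing function $\omega\colon(0,\infty]\to(0,\infty]$ with $\omega(r)\ge r$ and $\omega(0+)=0$. A filtered metric space is *$\omega$-regular* if it has $L(r,\omega(r))$ whenever $\omega(r)<\infty$ and its filter has modulus of continuity $\omega$.

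**Definition 2.3.** The class $\mathcal L_k(a,b,\omega)$ consists of the $\omega$-regular $(a,b)$-standard models. For $p=1$, the class $\mathcal G(a,b)$ consists of the $(a,b)$-standard models with geodesic metric and $1$-Lipschitz filter.

Note that $\mathcal G(a,b)\subseteq\mathcal L_0(a,b,\mathrm{id})$. The modulus of continuity of $T$ on a class is
$$w^k_T(\mathcal M,\varepsilon)=\sup\{d_T(X,Y): X,Y\in\mathcal M,\ d_I^k(X,Y)\le\varepsilon\}.$$

Let $N(X,r)$ be the least size of an $r$-dense subset of $X$. For $C,\beta\ge1$, a filtered metric space is *$(C,\beta)$-bounded* if
$$\operatorname{diam}X\le C,\qquad |f|\le C,\qquad N(X,r)\le Cr^{-\beta}\quad(0<r\le1).$$
By packing balls of radius $r/2$, every $(a,b)$-standard model is $(2^b/a,b)$-bounded.

## 3. Comparing spans with the interleaving distance $d_I^k$

In this section, filters on auxiliary spaces need only be continuous.

**Definition 3.1.** A *span of cost $\varepsilon$* between $(X,f)$ and $(Y,g)$ is a pair of tame maps $q\colon W\to X$ and $q'\colon W\to Y$ with $k$-connected fibres and $|fq-gq'|\le\varepsilon$.

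By Theorem 2.1, tame maps with $k$-connected fibres are closed under composition. Spans therefore compose by fibre product, and their costs add. Our goal is to build a span from an interleaving.

### 3.1 Two elementary moves

**Lemma 3.1.** *Let $A'$ be obtained from a tame space $A$ by attaching finitely many discs through tame maps, in one of two ways:*

1. *discs $\mathbb D^j$ with $j\ge k+2$, along their boundaries;*
2. *discs $\mathbb D^{j+1}$ with $j\ge0$, along their closed lower hemispheres.*

*If a filter on $A'$ oscillates by at most $\varepsilon$ on each disc, then $A$ and $A'$ are joined by a span of cost $\varepsilon$.*

*Proof.* In case 1, let $W$ be the union of $A$ and the shells $\{1/2\le|x|\le1\}$. The radial retraction $W\to A$ has cones as fibres. The map $W\to A'$ given on shells by $x\mapsto(2|x|-1)x/|x|$ has points and spheres $\mathbb S^{j-1}$ as fibres. All of these are $k$-connected.

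In case 2, take $W=A'$, with the identity and the vertical retraction onto the lower hemispheres. Each fibre of the retraction contracts by sliding down.

In both cases, the two images of a point coincide or lie in a common disc. ∎

### 3.2 Lifting small discs

Fix an $\varepsilon$-interleaving $(\varphi,\psi,H)$ between $(X,f)$ and $(Y,g)$, with $\varepsilon>0$. Triangulate both spaces so that the filters oscillate by at most $\varepsilon/(1+\dim X+\dim Y)$ on each simplex. Let $A$ and $B$ be the $(k+1)$-skeleta. By Lemma 3.1, they are joined to $X$ and $Y$ by spans of cost $\varepsilon$.

Let $u\colon A\to X$ be the inclusion. Order the vertices of $B$, and define $v\colon B\to X$ by applying $\psi$ to each simplex. Since $|fv-g|\le2\varepsilon$, we may replace the filter of $B$ by $fv$ at cost $2\varepsilon$.

A set or map is *small* if its image under the filter has diameter $O(\varepsilon)$. In each statement, the constant in the conclusion depends only on $k$ and on the constants in the hypotheses. Consider the following property of a map $v\colon B\to X$.

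> $(*)$ Let $0\le j\le k+1$, let $t\colon\mathbb D^j\to X$ be small, and let $s\colon\mathbb S^{j-1}\to B$ satisfy $vs=t|_{\mathbb S^{j-1}}$. Then $s$ has a small extension $\tilde s\colon\mathbb D^j\to B$. If $j\le k$, it can be chosen so that $v\tilde s$ and $t$ are homotopic relative to the boundary by a small homotopy.

To verify $(*)$, we may first deform $s$ by a homotopy with small tracks. Indeed, we add the image of this homotopy to $t$ as a collar, solve the new problem, and add the reversed collar to the solution.

**Lemma 3.2.** *Both $u$ and $v$ have property $(*)$.*

*Proof.* For $u$, push $t$ into the $(k+1)$-skeleton, keeping each point in its carrier simplex.

For $v$, suppose first that $j=0$, so that $t$ is a point $x$. Join $\varphi x$ to a vertex $y$ by a path $\sigma$ inside a simplex. Then $H_x$ followed by $\psi\sigma$ is a small path from $x$ to $v(y)$.

Now let $j\ge1$. We may assume that $s$ sends the base point to a vertex $y$, and we set $x=v(y)=\psi y$. Let $X_r=\{|f-f(x)|\le r\varepsilon\}$. Let $Y_r$ be the union of the closed simplices of $Y$ that meet $\{|g-f(x)|\le r\varepsilon\}$, and let $B_r=B\cap Y_r$. For $i\le k$, the morphisms induce maps
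$$\varphi_*\colon\pi_i(X_r)\to\pi_i(Y_{r+1}),\qquad\psi_*\colon\pi_i(Y_r)\to\pi_i(X_{r+2}),$$
compatible with inclusions and with changes of base point. Their composites are the inclusion maps followed by the change of base point along $H$. Moreover, $\pi_i(B_r)=\pi_i(Y_r)$, and $v_*=\psi_*$ under this identification.

Suppose that $t$ lies in $X_r$. Then $s$ lies in $B_{r+2}$ and $\psi_*[s]$ is trivial. Applying $\varphi_*$ shows that $s$ extends to a map $s_1\colon\mathbb D^j\to B_{r+5}$. This suffices if $j=k+1$.

If $j\le k$, the discs $t$ and $vs_1$ differ by a class $z\in\pi_j(X_{r+7},x)$. Let $\ell$ be the loop $\psi(H_y)$ followed by the reverse of $H_x$. It lies in $X_{r+7}$. For every $z_0\in\pi_j(X_{r+7},x)$, the class
$$z'=H_y\cdot\varphi_*z_0\in\pi_j(B_{r+8},y)$$
satisfies $v_*z'=\ell\cdot z_0$ in $X_{r+10}$, where the dot denotes change of base point. Take $z_0=\ell^{-1}\cdot z$ and add $z'$ to $s_1$. The resulting disc is the required $\tilde s$. ∎

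### 3.3 Conclusion of the comparison

**Theorem 3.1.** *There is a constant $C_k$ such that filtered spaces with $d_I^k(X,Y)<\varepsilon$ are joined by a span of cost $C_k\varepsilon$.*

*Proof.* We enlarge $A$ and $B$ until their skeleta agree. For $0\le j\le k+1$, we construct finite CW complexes $A_j,B_j$ of dimension at most $k+1$, with tame characteristic maps, and maps $u_j,v_j$ from them to $X$ extending $u,v$. We require that:

- all closed cells are small;
- $A_j$ and $B_j$ are obtained from $A$ and $B$ by $j$ moves of type 2;
- their $(j-1)$-skeleta coincide, and $u_j=v_j$ there.

Start with $A_0=A$ and $B_0=B$. At stage $j$, the complexes deformation retract onto $A$ and $B$ with small tracks. Hence $u_j$ and $v_j$ have property $(*)$.

Consider a $j$-cell of $B_j$ with characteristic map $\chi$. Its attaching map $s$ takes values in the common skeleton, hence in $A_j$. Apply $(*)$ for $u_j$ to $s$ and $t=v_j\chi$, obtaining $\tilde s\colon\mathbb D^j\to A_j$.

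We may assume that $\tilde s$ lies in the $j$-skeleton, because cellular approximation moves each point through at most $k+1$ small cells. We may also assume that it is tame. To see this, let $s_0$ be the radial extension of $s$ in the ambient Euclidean space. Approximate $\tilde s-s_0$ uniformly by $1-|x|^2$ times a polynomial map, add back $s_0$, and retract onto the skeleton.

Attach $\mathbb D^{j+1}$ to $A_j$ along its lower hemisphere by $\tilde s$. The upper hemisphere is a new $j$-cell with attaching map $s$. If $j\le k$, the homotopy in $(*)$ extends $u_j$ over the disc, so that the disc is small and the extension equals $t$ on the upper hemisphere.

Do this for all $j$-cells of $B_j$, and symmetrically for all $j$-cells of $A_j$. Both new $j$-skeleta consist of the common $(j-1)$-skeleton, the $j$-cells of $A_j$ and the $j$-cells of $B_j$. This completes the inductive step.

For $j=k+1$, attach the discs in the same way, but extend only the filter: use $ft$ on the upper hemisphere and cone off in $\mathbb R^p$. The resulting complexes have the same filtered $(k+1)$-skeleton, and their remaining cells are small and of dimension $k+2$. Two moves of type 1 join them.

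We have passed from $A$ to $B$ in $2(k+2)+2$ moves, each of cost $O(\varepsilon)$. Composing the spans proves the theorem. ∎

## 4. Stability and indistinguishability

### 4.1 Stability of $d_I^k$

**Lemma 4.1.** *For every modulus $\omega$ there is a modulus $\Omega_0$ with the following property. Let $Y$ be a compact $\omega$-regular subspace of a metric space $M$, and let $(K,K')$ be a CW pair with $\dim K\le k+1$. Let $u\colon K\to M$ have image within distance $\delta$ of $Y$, where $\Omega_0(\delta)<\infty$. Then every map $K'\to Y$ that is $\delta$-close to $u$ extends to a map $K\to Y$ that is $\Omega_0(\delta)$-close to $u$.*

*Proof.* Suppose first that $(K,K')$ is a disc and its boundary. Triangulate it so that $u$ has diameter at most $\delta$ on each simplex, and send the interior vertices to nearest points of $Y$. Set $\delta_0=\delta$.

If the map is $\delta_i$-close to $u$ on the $i$-skeleton, then the boundary of an $(i+1)$-simplex has image of diameter at most $2\delta_i+\delta$. Filling it gives a map that is $\delta_{i+1}$-close to $u$, where
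$$\delta_{i+1}=\omega(2\delta_i+\delta)+\delta_i+\delta.$$
For a general pair, apply this to all cells, one dimension at a time. ∎

**Theorem 4.1.** *For every modulus $\omega$ there is a modulus $\Omega$ with the following property. If two $\omega$-regular filtered spaces have $\delta$-dense tuples whose data differ entrywise by at most $\delta$, then*
$$d_I^k(X,Y)\le\Omega(\delta).$$
*If $\omega(r)=O(r)$ as $r\to0$, then $\Omega(r)=O(r)$.*

*Proof.* Metrize $X\sqcup Y$ by
$$d(x,y)=\min_i\{d(x,x_i)+\delta+d(y_i,y)\}.$$
Each space lies within $2\delta$ of the other, and $|f(x)-g(y)|\le\delta+2\omega(d(x,y))$.

Apply Lemma 4.1 to the evaluation map on the $(k+1)$-skeleton of the realized singular complex of $X$. This assigns to every $\sigma$ a simplex $\varphi\sigma$ of $Y$ that is pointwise $\Omega_0(2\delta)$-close to it, compatibly with faces and degeneracies. Define $\psi$ likewise.

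The maps $\sigma\mapsto\sigma$ and $\sigma\mapsto\psi\varphi\sigma$ from the $k$-skeleton $K$ to $X$ are $2\Omega_0(2\delta)$-close. Lemma 4.1 for $(K\times[0,1],K\times\{0,1\})$ joins them by a homotopy that stays $\Omega_0(2\Omega_0(2\delta))$-close to the first. The same holds in $Y$. The bounds on the filters turn these estimates into those of Definition 2.1. All the moduli involved are built from $\omega$ and the identity by finitely many sums and compositions. ∎

**Corollary 4.1.** *Let $\mathcal M\subseteq\mathcal L_k(a,b,\omega)$, and set $\delta_n=2(2\log n/(an))^{1/b}$. Then $\mathcal M$ is totally bounded for $d_I^k$. For $n\ge n_0(a,b,\alpha)$, every invariant satisfies*
$$r_n(T,\mathcal M)\le w_T^k\bigl(\mathcal M,\Omega(\delta_n)\bigr).$$
*In particular, there are confidence regions of $d_I^k$-radius $\Omega(\delta_n)$.*

*Proof.* For each $\delta$, all models have $\delta$-dense tuples of a common length, and their data range over a bounded subset of a Euclidean space. Theorem 4.1 gives total boundedness.

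As in [CGLM15], the sample fails to be $\delta_n$-dense with probability at most $N(X,\delta_n/2)\exp(-na(\delta_n/2)^b)$. This is at most $\alpha$ for large $n$. Let the rule choose any model in $\mathcal M$ having a $\delta_n$-dense tuple with the observed data, and return its invariant. When the sample is $\delta_n$-dense, such a model exists and Theorem 4.1 applies. ∎

### 4.2 A two-point lemma

The data are observed exactly, so two spaces that are merely close may be easy to tell apart. We need spaces that share a large subset.

**Lemma 4.2.** *Let $A$ and $B$ be $(C,\beta)$-bounded. Suppose that a compact metric space $S$ embeds isometrically in both, with $\delta$-dense images on which the filters agree, and that $0<\delta<1/(2n)$. Then there are measures making $A$ and $B$ into $(a',\beta+2)$-standard models, with $a'=a'(C,\beta)$, such that*
$$d_T(A,B)\le2r_n(T,\mathcal M)$$
*for every class $\mathcal M$ containing both models.*

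*Proof.* For $Z\in\{A,B,S\}$, let $\mu_Z=\sum_{l\ge1}2^{-l}\nu_l$, where $\nu_l$ is uniform on a smallest $2^{-l}$-dense subset of $Z$. Since $N(S,r)\le N(A,r/2)$, balls of radius $r\le1$ in $Z$ have $\mu_Z$-mass at least $cr^{\beta+1}$, with $c=c(C,\beta)$. Set
$$P_A=(1-\delta)\mu_S+\delta\mu_A,\qquad P_B=(1-\delta)\mu_S+\delta\mu_B.$$
If $r\le2\delta$, the second term gives each $r$-ball mass at least $cr^{\beta+2}/2$. If $2\delta\le r\le1$, each $r$-ball contains an $r/2$-ball of $S$, so the first term gives it mass at least $c(r/2)^{\beta+1}/2$. The diameter bound handles $r>1$. Both models are thus $(a',\beta+2)$-standard for some $a'\le1/C$.

Both $P_A^n$ and $P_B^n$ dominate $(1-\delta)^n\mu_S^n$, and $(1-\delta)^n>1/2$. Since $\alpha\le1/4$, a valid rule of radius $r$ succeeds in each model outside a set of $\mu_S^n$-measure less than $1/2$. Some tuple in $S^n$ is therefore successful in both. Its data are the same in the two models, so $d_T(A,B)\le2r$. ∎

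If $S\subseteq A\cap B$ inside a Euclidean space, the proof also covers rules that see the coordinates of the sample.

## 5. Confidence regions on geodesic spaces

In this section $p=1$ and $k=0$, and all spaces are connected.

**Theorem 5.1.** *For all $a,b$ there are $a',c>0$ such that every invariant $T$ satisfies, for all sufficiently large $n$,*
$$r_n\bigl(T,\mathcal G(a,b)\bigr)\le w_T^0\bigl(\mathcal G(a,b),C_*\delta_n\bigr),$$
$$r_n\bigl(T,\mathcal G(a',b+4)\bigr)\ge\tfrac1{28}\,w_T^0\bigl(\mathcal G(a,b),c\,n^{-2b-2}\bigr).$$
*Here $C_*$ is an absolute constant.*

The first inequality follows from Corollary 4.1. For the second, we join two spaces with close Reeb graphs by a short chain of almost isometric spaces. Since $T$ does not depend on the metric, we may change the metric of a space between consecutive links.

### 5.1 Bridging and collapsing

A map $\phi\colon(A,f)\to(B,g)$ is a *$\delta$-isometry* if it changes distances by at most $\delta$, has $\delta$-dense image, and satisfies $|g\phi-f|\le\delta$.

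**Lemma 5.1.** *Let $A,B$ be $(C,\beta)$-bounded geodesic spaces with $1$-Lipschitz filters. If there is a $\delta$-isometry $\phi\colon A\to B$ with $0<\delta<1/(8n)$, then*
$$d_T(A,B)\le4r_n\bigl(T,\mathcal G(a',\beta+2)\bigr),\qquad a'=a'(C,\beta).$$

*Proof.* Choose a $\delta$-dense set $S\subseteq A$ with at most $C\delta^{-\beta}$ points. Form $G$ from $A\sqcup B$ by joining each $s\in S$ to $\phi(s)$ with an arc of length $\delta$. Give $G$ its length metric and extend the filter linearly over the arcs. Then $G$ is tame and geodesic, and its filter is $1$-Lipschitz.

An excursion from $s$ to $s'$ through $B$ has length at least $2\delta+d(\phi s,\phi s')\ge d(s,s')$. So $A$ embeds isometrically in $G$, and so does $B$ by the symmetric estimate. Both are $4\delta$-dense.

For $r\ge8\delta$ we have $N(G,r)\le N(A,r/2)$. For $r<8\delta$,
$$N(G,r)\le2Cr^{-\beta}+C\delta^{-\beta}(1+\delta/r)\le C'r^{-\beta}.$$
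Thus $G$ is $(C',\beta)$-bounded for some $C'=C'(C,\beta)$. Apply Lemma 4.2 to $(A,G)$ and to $(G,B)$. ∎

We give a connected Reeb graph $(R,h)$ the geodesic metric $d_R$ in which the length of a path is the total variation of $h$ along it. Morphisms of Reeb graphs are then $1$-Lipschitz. So is the Reeb quotient map of a geodesic space with a $1$-Lipschitz filter.

**Lemma 5.2.** *Suppose that the Reeb graph $R$ of $(X,f)$ is $(C,\beta)$-bounded and that $\dim X\le\beta-1$. For every $\delta>0$, there is a geodesic metric on $X$ for which $f$ is $1$-Lipschitz, the quotient $q\colon X\to R$ is a $\delta$-isometry, and $X$ is $(2^\beta C,\beta)$-bounded.*

*Proof.* Triangulate $X$ so that $f$ is linear on simplices, and let $\ell$ denote piecewise Euclidean length. For $0<\eta\le1$, set
$$d_\eta(x,x')=\inf_\gamma\{\operatorname{Var}(f\gamma)+\eta\,\ell(\gamma)\},$$
where $\gamma$ runs over paths from $x$ to $x'$. This is a geodesic metric, bi-Lipschitz to the piecewise Euclidean one. It dominates $d_R(qx,qx')$, so $f$ is $1$-Lipschitz.

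Subdivide $R$ at the heights of the vertices of $X$. Each resulting edge lifts to a segment of an edge of $X$, and any two points in a fibre of $q$ are joined by a piecewise linear path in that fibre. A shortest path in $R$ therefore gives a path in $X$, with prescribed endpoints, of finite length and the same variation. Hence $d_\eta(x,x')$ decreases to $d_R(qx,qx')$ as $\eta\to0$. The convergence is uniform by Dini's theorem.

Since $d_\eta\le d_1$, there is $C_X\ge1$ such that $N(X,r)\le C_Xr^{-\dim X}$ for all $\eta,r\le1$. This is at most $r^{-\beta}$ when $r\le r_0=1/C_X$. Choose $\eta$ so that $q$ changes distances by at most $\min\{\delta,r_0/2\}$. Then $N(X,r)\le N(R,r/2)$ for $r\ge r_0$, and $\operatorname{diam}X\le C+1$. ∎

### 5.2 Choosing a smoothing scale

Interleaved Reeb graphs need not be almost isometric: a long zigzag of small amplitude is $d_I$-close to a point. However, they become almost isometric after a well-chosen smoothing.

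**Lemma 5.3.** *Let $R$ be $(C,b)$-bounded and let $0<\delta\le1$. Set $M=\lceil C^3\delta^{-2b-1}\rceil$ and $\varepsilon=\delta/(2M+1)$. If $R$ and $R'$ are $\varepsilon$-interleaved, then $\Phi_t\colon R_t\to R'_{t+\varepsilon}$ is a $9\delta$-isometry for some $t\in[\varepsilon,\delta-2\varepsilon]$.*

*Proof.* Let $S\subseteq R$ be $\delta$-dense with at most $C\delta^{-b}$ points, and set
$$F(t)=\sum_{x,x'\in S}d_{R_t}(\zeta x,\zeta x').$$
Every term is non-increasing in $t$, and $F(0)\le M\delta$. So one of the values $t=\varepsilon,3\varepsilon,\dots,(2M-1)\varepsilon$ satisfies $F(t)-F(t+2\varepsilon)\le\delta$.

The canonical map $R_t\to R_{t+2\varepsilon}$ is the composite of the $1$-Lipschitz maps $\Phi_t$ and $\Psi_{t+\varepsilon}$. Hence $\Phi_t$ shortens distances in $\zeta(S)$ by at most $\delta$. Vertical segments in $R\times[-t,t]$ show that $\zeta(R)$ is $t$-dense in $R_t$. Thus $\zeta(S)$ is $2\delta$-dense, and $\Phi_t$ changes all distances by at most $9\delta$.

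Finally, $\Phi_t$ preserves heights. Since $\Phi_t\Psi_{t-\varepsilon}$ is canonical, the image of $\Phi_t$ contains $\zeta(R')$, which is $\delta$-dense. ∎

### 5.3 Conclusion of the characterization

*Proof of Theorem 5.1.* Take $\delta=1/(80n)$, and take $\varepsilon$ from Lemma 5.3 with $C=2^b/a$. Then $\varepsilon>cn^{-2b-2}$ for some $c=c(a,b)$.

Let $X,Y\in\mathcal G(a,b)$ have Reeb graphs $R,R'$ with $d_I(R,R')<\varepsilon$. These graphs are $(C,b)$-bounded, being $1$-Lipschitz images. Also $\dim X,\dim Y\le b$, because topological dimension is at most Hausdorff dimension [HW41, Chapter VII]. With $t$ from Lemma 5.3 and $t'=t+\varepsilon$, consider the chain
$$X\to R\leftarrow R\times[-t,t]\to R_t\xrightarrow{\ \Phi_t\ }R'_{t'}\leftarrow R'\times[-t',t']\to R'\leftarrow Y.$$

For the two projections, give the cylinders the $\ell^1$ product metric. The projections are then $2\delta$-isometries. The cylinders, and hence their Reeb graphs $R_t$ and $R'_{t'}$, are $(C',b+1)$-bounded for some $C'=C'(a,b)$. For the four Reeb quotient maps, give the source the metric of Lemma 5.2 with $\beta=b+2$.

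Each of the seven arrows is now a $9\delta$-isometry between $(C'',b+2)$-bounded geodesic spaces with $1$-Lipschitz filters, where $C''=C''(a,b)$. Since $9\delta<1/(8n)$, Lemma 5.1 gives
$$d_T(X,Y)\le28\,r_n\bigl(T,\mathcal G(a',b+4)\bigr).\qquad∎$$

**Corollary 5.1.** *An invariant of connected filtered spaces is certifiable on every $\mathcal G(a,b)$ if and only if it is uniformly continuous for $d_I$ on every $\mathcal G(a,b)$. In that case, $d_T(X,Y)=0$ whenever $X$ and $Y$ have isomorphic Reeb graphs. Its radii decay polynomially on every class if and only if, on every class, $w_T^0(\mathcal G(a,b),\varepsilon)=O(\varepsilon^\gamma)$ as $\varepsilon\to0$ for some $\gamma>0$.*

*Proof.* Both equivalences follow from Theorem 5.1 and Lemma 2.1. For the middle statement, any two connected filtered spaces lie in a common class: use rescaled piecewise Euclidean metrics and the measures $\mu_Z$ of Lemma 4.2. ∎

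*Remark 5.1.* Being a function of the Reeb graph is not enough. For $1\le s<\infty$, take a star with $\lceil\varepsilon^{-s}\rceil$ legs of length $\varepsilon$, filtered by minus the distance to its centre. These stars lie in one class and converge to a point in $d_I$, but their persistence diagrams do not converge to that of the point in the $s$-Wasserstein distance. So the bottleneck distance in [PCC26] cannot be replaced, on all classes, by any Wasserstein distance of finite order.

## 6. Confidence regions on locally $k$-connected spaces

We return to arbitrary $k\ge0$ and $p\ge1$.

**Theorem 6.1.** *For an invariant $T$, the following are equivalent.*

1. *$T$ is certifiable on $\mathcal L_k(a,b,\omega)$ for all $a,b,\omega$.*
2. *For all $m,a,b,\omega$, it is certifiable on the subclass of subsets of $\mathbb R^m$, with the Euclidean metric and the first $p$ coordinates as filter, by rules that may use the coordinates of the sample.*
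3. *$T$ sends $d_I^k$-Cauchy sequences to Cauchy sequences.*

Clearly (1) implies (2). A map that preserves Cauchy sequences is uniformly continuous on totally bounded sets, so (3) implies (1) by Corollary 4.1.

For the rest of the proof, assume (2). The identity, viewed as an invariant with distance $d_I^k$, satisfies (3) and hence (2). The lemmas below therefore apply to it as well as to $T$, and we state them for
$$d'=d_T+d_I^k.$$

### 6.1 Regular sequences

**Definition 6.1.** A sequence of filtered spaces $(A_i,f_i)$ in a fixed Euclidean space is *regular* if the graphs of the $f_i$ form a Hausdorff–Cauchy sequence and the following holds. For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $i$, the space $A_i$ has $L(\delta,\varepsilon)$ and $f_i$ varies by at most $\varepsilon$ over distances at most $\delta$.

Each single filtered space is compact and locally contractible. So "all large $i$" may be replaced by "all $i$", and the terms are $\omega$-regular for a common $\omega$.

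**Lemma 6.1.** *Regular sequences are $d'$-Cauchy.*

*Proof.* It suffices to treat $d_T$. Passing to graphs preserves regularity, so we may assume that the spaces lie in $\mathbb R^m$ and are filtered by the first $p$ coordinates. If the claim fails, there are subsequences $A_i,B_i$ at Hausdorff distance less than $\eta_i\to0$, with $d_T(A_i,B_i)$ bounded away from zero.

Choose a finite $\eta_i$-dense set $S_i\subseteq B_i$. For $s\in S_i\setminus A_i$, let $x_s$ be a nearest point of $A_i$, and choose distinct vectors $v_s\in\mathbb R^2$ of norm $\eta_i$. Let $G_i\subseteq\mathbb R^{m+2}$ be the union of $A_i\times\{0\}$ and the broken segments
$$(x_s,0)\to(x_s,v_s)\to(s,0).$$
These arcs meet $A_i$ and each other only at their initial points. Hence $G_i$ deformation retracts onto $A_i$ with tracks of diameter at most $2\eta_i$. If $A_i$ has $L(\delta,\varepsilon)$, then $G_i$ has $L(\delta-4\eta_i,\varepsilon+4\eta_i)$.

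All the spaces $A_i,B_i,G_i$ are therefore $\omega$-regular and $(C,m+2)$-bounded, for one $\omega$ and one $C$. The set $A_i$ is $4\eta_i$-dense in $G_i$, and $S_i$ is $4\eta_i$-dense in both $G_i$ and $B_i$. Applying Lemma 4.2 twice gives
$$\limsup_i d_T(A_i,B_i)\le4r_n(T,\mathcal M)$$
for all $n$, with one Euclidean class $\mathcal M$. This contradicts (2). ∎

**Lemma 6.2.** *Let $q\colon W\to X\subseteq\mathbb R^m$ be tame with $k$-connected fibres. Triangulate $W$ so that $q$ has diameter at most $\eta$ on each simplex. Let $W'$ be a subcomplex containing the $(k+1)$-skeleton, and let $e\colon W'\to\mathbb R^m$ be an embedding with $|e-q|\le\eta$. If $X$ has $L(\delta,\varepsilon)$, then $e(W')$ has $L(\delta-2\eta,\varepsilon+6\eta)$.*

*Proof.* Let $s\colon\mathbb S^j\to W'$, with $j\le k$, be such that $es$ has diameter at most $\delta-2\eta$. Then $qs$ bounds a disc of diameter at most $\varepsilon$. Let $U$ be the open $\eta$-neighbourhood of this disc in $X$. By Theorem 2.1, $s$ bounds a disc in $q^{-1}(U)$.

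Push this second disc into $W'$, fixing its boundary and keeping each point in its carrier simplex. Its image under $e$ then lies within $3\eta$ of the first disc. ∎

**Lemma 6.3.**

1. *If $q\colon W\to X$ is tame with $k$-connected fibres, then $d'\bigl((W,fq),(X,f)\bigr)=0$.*
2. *If $X_i$ are the $(k+1)$-skeleta of tame triangulations of $X$ with mesh tending to zero, then $d'(X_i,X)\to0$.*

*Proof.* For (1), embed $W$ by $e_i(z)=(q(z),z/i)$. By Lemma 6.2, the sequence alternating between $e_i(W)$ and $X\times\{0\}$ is regular. For (2), the same lemma with $q=\mathrm{id}$ shows that the sequence alternating between $X_i$ and $X$ is regular. In both cases, apply Lemma 6.1. ∎

### 6.2 Conclusion of the characterization

A $d_I^k$-Cauchy sequence may have unbounded dimension and no geometric limit. We replace it by a regular sequence in a single Euclidean space.

*Proof of (2)⇒(3) in Theorem 6.1.* If (3) fails, we can choose a sequence $(X_i,f_i)$ that is not $d_T$-Cauchy and satisfies $d_I^k(X_i,X_{i+1})<2^{-i}$. We construct a regular sequence $(Z_i,h_i)$ in $\mathbb R^{2k+3}$ with
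$$d'(Z_i,X_i)<2^{-i}.$$
By Lemma 6.1, this is a contradiction.

Let $Z_1$ be a general position embedding of the $(k+1)$-skeleton of a fine triangulation of $X_1$. Suppose that $Z_i$ is built. Choose $0<\theta_i\le\theta_{i-1}/2$, with $\theta_0=1$, so that $Z_i$ has $L(\theta_i,2^{-i})$ and $h_i$ varies by at most $2^{-i}$ over distances at most $\theta_i$. Set $\eta_i=\theta_i/8$.

Since $d_I^k(Z_i,X_{i+1})<2^{1-i}$, Theorem 3.1 gives a span
$$Z_i\xleftarrow{\ q\ }W\xrightarrow{\ q'\ }X_{i+1}$$
of cost $C_k2^{1-i}$. Filter $W$ by $f_{i+1}q'$. By Lemma 6.3, the $(k+1)$-skeleton $W'$ of a sufficiently fine triangulation satisfies $d'(W',X_{i+1})<2^{-i-1}$. We also require $q$ to have diameter at most $\eta_i/2$ on each simplex.

Place the vertices of $W'$ in general position in $\mathbb R^{2k+3}$, within $\eta_i/2$ of their images under $q$, and extend linearly. This gives a tame embedding $e$ with $|e-q|\le\eta_i$. Set
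$$Z_{i+1}=e(W'),\qquad h_{i+1}=f_{i+1}q'e^{-1}.$$
Thus $Z_{i+1}$ takes its position from $Z_i$ and its filter from $X_{i+1}$.

It remains to check regularity. The map $qe^{-1}\colon Z_{i+1}\to Z_i$ moves points by at most $\eta_i$, has $\eta_i$-dense image, and changes the filter by at most $C_k2^{1-i}$. Consecutive graphs are therefore at Hausdorff distance $O(2^{-i})$.

Now let $l\ge i$. Since $\sum_{j\ge i}\eta_j\le\theta_i/4$, repeated use of Lemma 6.2 shows that $Z_l$ has
$$L\bigl(\theta_i/2,\ 2^{-i}+3\theta_i/2\bigr).$$
Two points of $Z_l$ at distance at most $\theta_i/2$ project to points of $Z_i$ at distance at most $\theta_i$. Their filter values thus differ by at most $(1+8C_k)2^{-i}$. Since $\theta_i\le2^{-i}$, the sequence is regular. ∎

**Corollary 6.1.** *Over a field, the $j$-th Betti number and the degree-$j$ sublevel persistence module, with its interleaving distance, are each certifiable on all classes $\mathcal L_k(a,b,\omega)$ if and only if $j\le k$. For no finite $k$ is the Euler characteristic certifiable on all these classes.*

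*Proof.* An $\varepsilon$-interleaving gives chain maps up to degree $k+1$ and chain homotopies up to degree $k$. For $j\le k$, the Betti numbers therefore agree and the modules are $\varepsilon$-interleaved. For $j>k$, Lemma 6.3, applied to the identity invariant, shows that $\mathbb S^j$ with a constant filter is at $d_I^k$-distance zero from a point. Apply Theorem 6.1. ∎

## 7. Conclusions and future development

For geodesic spaces with Lipschitz filters, the Reeb graph and its interleaving distance capture all the topological information that can be certified on every $(a,b)$-standard class. A modulus of local $k$-connectedness extends this exactly to the $k$-truncated homotopy cosheaf. Certifying a finer invariant requires a stronger assumption on the model.

Several questions remain open. First, the two bounds of Theorem 5.1 involve different classes and exponents, so they do not give the minimax rate of each invariant on a fixed class. Second, our lower bounds use measures whose mass is bounded only from below, and we do not classify invariants under two-sided mass bounds. Third, Theorem 6.1 concerns finite $k$. It does not describe what is certifiable under a reach bound, where the first step of Section 3 is no longer available. Finally, it would be useful to have efficiently computable centres for the regions of Corollary 4.1 when $k\ge1$.

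## References

- [ALLO24] E. André, J. Li, D. Loiseaux, S. Oudot. *Estimating the persistent homology of $\mathbb R^n$-valued functions using function-geometric multifiltrations.* arXiv:2412.04162.
- [BBF21] U. Bauer, H. B. Bjerkevik, B. Fluhr. *Tight quasi-universality of Reeb graph distances.* arXiv:2112.00720.
- [BLM21] U. Bauer, C. Landi, F. Mémoli. *The Reeb graph edit distance is universal.* Found. Comput. Math. 21 (2021).
- [Bes88] M. Bestvina. *Characterizing $k$-dimensional universal Menger compacta.* Mem. Amer. Math. Soc. 71 (1988).
- [BBS25] H. B. Bjerkevik, N. Blaser, L. M. Salbu. *Reeb graphs of sample thickenings.* arXiv:2512.08159.
- [BL17] A. J. Blumberg, M. Lesnick. *Universality of the homotopy interleaving distance.* arXiv:1705.01690.
- [CMO18] M. Carrière, B. Michel, S. Oudot. *Statistical analysis and parameter selection for Mapper.* J. Mach. Learn. Res. 19 (2018).
- [CGLM15] F. Chazal, M. Glisse, C. Labruère, B. Michel. *Convergence rates for persistence diagram estimation in topological data analysis.* J. Mach. Learn. Res. 16 (2015).
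- [CGOS11] F. Chazal, L. Guibas, S. Oudot, P. Skraba. *Scalar field analysis over point cloud data.* Discrete Comput. Geom. 46 (2011).
- [Cur+23] J. Curry, W. Mio, T. Needham, O. B. Okutan, F. Russold. *Stability and approximations for decorated Reeb spaces.* arXiv:2312.01982.
- [dSMP16] V. de Silva, E. Munch, A. Patel. *Categorified Reeb graphs.* Discrete Comput. Geom. 55 (2016).
- [DL91] D. L. Donoho, R. C. Liu. *Geometrizing rates of convergence, II.* Ann. Statist. 19 (1991).
- [FO95] S. C. Ferry, B. L. Okun. *Approximating topological metrics by Riemannian metrics.* Proc. Amer. Math. Soc. 123 (1995).
- [HW41] W. Hurewicz, H. Wallman. *Dimension Theory.* Princeton University Press, 1941.
- [OW26] S. Oudot, L. Waas. *Function-Rips complexes in persistent homotopy theory: Stability and persistent Latschev theorems.* arXiv:2603.23460.
- [PCC26] M. Pegoraro, A. Conforti, M. Carrière. *Building confidence regions for Reeb graphs using the interleaving distance.* arXiv:2607.08458.
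- [Pet90] P. Petersen. *A finiteness theorem for metric spaces.* J. Differential Geom. 31 (1990).
- [Qui79] F. Quinn. *Ends of maps, I.* Ann. of Math. 110 (1979).
- [Shi97] M. Shiota. *Geometry of Subanalytic and Semialgebraic Sets.* Birkhäuser, 1997.
- [Sma57] S. Smale. *A Vietoris mapping theorem for homotopy.* Proc. Amer. Math. Soc. 8 (1957).
- [vdD98] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
- [Whi50] J. H. C. Whitehead. *Simple homotopy types.* Amer. J. Math. 72 (1950).
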